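\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\re}{\operatorname{Re}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the modulus of averagedness of limiting operators and a classification of fixed point sets}
\author{Claude}
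\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The limiting operator $T_\infty$ of an averaged operator $T$ sends a point to the weak limit of its iterates. We ask whether $T_\infty$ is again averaged. In any Hilbert space, the fixed point set guarantees this exactly when it is an affine subspace, a halfspace or a slab. For every other fixed point set, the generic limiting operator is neither averaged nor monotone, and its scaled relative graph is dense in the unit disc. This occurs even for linearly convergent proximal operators of smooth functions. Under linear convergence, the averagedness inequality survives up to a logarithmic factor, which is optimal. In dimension at least two, the Bauschke-Bendit-Moursi moduli of $T$ and $T_\infty$ can be any pair in $(0,1)\times[1/2,1]$. In contrast, piecewise affine averaged operators on Euclidean spaces always have averaged limiting operators.
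\end{abstract}

\section{Introduction}
In all that follows,
$$
X\text{ is a real Hilbert space, and } C\text{ is a closed convex set with }\varnothing\neq C\subsetneq X.
$$
We write $P_C$, $d_C$, $N_C$, $\sigma_C$ and $\bd C$ for the projection, distance function, normal cone, support function and boundary of $C$, and $\mathrm P_g$ for the proximal operator of $g$. Standard facts of convex analysis are taken from \cite{BC}.

\begin{definition}[modulus of averagedness \cite{BBM}]
Let $\alpha\in[0,1]$. An operator $T:X\to X$ is $\alpha$-averaged if $T=(1-\alpha)\Id+\alpha Q$ for a nonexpansive $Q$, and averaged if this holds with some $\alpha<1$. For nonexpansive $T$, the modulus $k(T)$ is the infimum of all such $\alpha$.
\end{definition}

If $T$ is averaged and has a fixed point, then its orbits converge weakly to fixed points \cite[Proposition 5.16]{BC}. Song and Wang studied the modulus of the resulting map.

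\begin{definition}[limiting operator \cite{SW}]
Let $T$ be averaged with $\Fix T\neq\varnothing$. Its limiting operator $T_\infty$ sends $x\in X$ to the weak limit of $(T^Nx)_{N\geqslant0}$.
\end{definition}

They proved that if $\Fix T=C$, then $k(T_\infty)\in[1/2,1]$, and that the value $1/2$ occurs only for $T_\infty=P_C$. This is the case when $C$ is affine, and when $T$ is firmly nonexpansive on $\RR$. They also gave an operator with $k(T)=k(T_\infty)=3/4$ and, using an example of Bauschke, Dao, Noll and Phan, a firmly nonexpansive operator with $k(T_\infty)>1/2$; see \cite[Section 3.2]{SW}. The modulus has since been extended to conically averaged mappings \cite{LSW}.

These results leave a basic question untouched: is $T_\infty$ itself averaged? The composition rule of Ogura and Yamada \cite{OY}, which is tight \cite{HRY}, only gives $k(T^N)\leqslant N\alpha/(1+(N-1)\alpha)$, and this bound tends to $1$. To state the answer we need two notions.

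\begin{definition}[flat set]
The set $C$ is flat if it is an affine subspace, or if $C=\{x\mid\scal{x}{n}\in I\}$ for a unit vector $n$ and a closed interval $I\subset\RR$.
\end{definition}

For $a,b\in X$ with $a\neq0$, and for $R:X\to X$ and $x\neq y$, put
$$
Z(a,b):=\frac{\scal ab+\ii\sqrt{\|a\|^2\|b\|^2-\scal ab^2}}{\|a\|^2},\qquad Z_R(x,y):=Z(x-y,Rx-Ry).
$$
The numbers $Z_R(x,y)$ and their conjugates form the scaled relative graph of Ryu, Hannah and Yin \cite{RHY}. The operator $R$ is monotone if and only if they all have nonnegative real part. For $\alpha\in(0,1]$, it is $\alpha$-averaged if and only if they all lie in
$$
D_\alpha:=\{w\in\CC\mid |w-(1-\alpha)|\leqslant\alpha\}=\{w\in\CC\mid |1-w|^2\leqslant2\alpha\re(1-w)\}.
$$

\begin{definition}[wild operator]
A nonexpansive operator $R$ is wild at $p\in X$ if, for every neighborhood $U$ of $p$, the set $\{Z_R(x,y)\mid x,y\in U,\ x\neq y\}$ is dense in the upper half of the unit disc.
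\end{definition}

A wild operator almost reverses some differences $x-y$. In particular, it has modulus $1$ and is not monotone.

\emph{Our aim is to determine how much averagedness passes from $T$ to $T_\infty$. If $\Fix T$ is flat, then $k(T_\infty)\leqslant\max\{1/2,k(T)\}$. For every other fixed point set, the generic limiting operator is wild. Linear convergence does not prevent this, but it limits the failure of averagedness to a logarithm, whose best constant we find. Piecewise affine operators on Euclidean spaces lose no logarithm at all.}

Some of our tools have well-known antecedents. Turning a vector through many small steps with little loss of length is a classical device, used for instance by Hundal \cite{Hundal}. Convex functions with prescribed first-order data, trajectories or level sets are constructed in \cite{THG,DL,BP}. The difficulty here is that an arbitrary set of minimizers is prescribed, and that infinitely many pairs of orbits must be steered to it while their limits are controlled to much better accuracy than their distance. Butnariu, Reich and Zaslavski \cite{BRZ} showed, in spaces of relatively nonexpansive mappings fixing a given convex set, that the iterates generically converge to a retraction onto that set. Our generic result concerns the geometry of such a retraction.

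Section~\ref{s:flat} contains preliminaries and the flat case. The main results, Theorems~\ref{t:dich} and~\ref{t:generic}, are in Section~\ref{s:dich}. Section~\ref{s:log} treats linear convergence, Section~\ref{s:pairs} the possible pairs $(k(T),k(T_\infty))$, and Section~\ref{s:pa} piecewise affine operators.

\section{Flat fixed point sets}\label{s:flat}

\subsection{Auxiliary results}
From now on $\alpha\in(0,1)$ and $\rho:=\alpha/(1-\alpha)$. For $R:X\to X$ set
$$
E_R(x,y):=\|(x-y)-(Rx-Ry)\|,\qquad \Delta_R(x,y):=\|x-y\|^2-\|Rx-Ry\|^2.
$$
Then
\begin{equation}\label{e:av}
R\text{ is $\alpha$-averaged}\iff R-(1-\alpha)\Id\text{ is $\alpha$-Lipschitz}\iff E_R^2\leqslant\rho\,\Delta_R .
\end{equation}

\begin{fact}\label{f:SW}\emph{\cite[Example 3.13, Proposition 3.14, Theorem 3.15]{SW}}
Let $T$ be averaged with $\Fix T=C$. Then $T_\infty$ is a nonexpansive retraction onto $C$, and $k(T_\infty)\geqslant1/2$ with equality if and only if $T_\infty=P_C$. If $C$ is affine, then $T_\infty=P_C$.
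\end{fact}

\begin{lemma}\label{l:basic}
Let $T$ be $\alpha$-averaged with $\Fix T=C$, let $x,y\in X$ and let $N\geqslant0$. Then
\begin{enumerate}
\item $\|T_\infty x-T^Nx\|\leqslant2d_C(T^Nx)$;
\item $E_{T^N}(x,y)^2\leqslant\rho N\,\Delta_{T_\infty}(x,y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $T_\infty=T_\infty T^N$. (i): The nonexpansive operator $T_\infty$ fixes $P_CT^Nx$.

(ii): By the triangle inequality, Cauchy-Schwarz and \eqref{e:av},
$$
E_{T^N}(x,y)^2\leqslant N\sum_{j<N}E_T(T^jx,T^jy)^2\leqslant\rho N\Delta_{T^N}(x,y)\leqslant\rho N\Delta_{T_\infty}(x,y).\qedhere
$$
\end{proof}

By (ii), $\Delta_{T_\infty}>0$ wherever $E_{T_\infty}>0$, so the following quantity makes sense.

\begin{definition}[logarithmic value]
Let $T$ be averaged with $\Fix T=C$, and write $E=E_{T_\infty}$, $\Delta=\Delta_{T_\infty}$. We define $\Lambda(T)\in[0,+\infty]$ as the supremum of
$$
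\limsup_{l\to\infty}\frac{E(x_l,y_l)^2}{\Delta(x_l,y_l)\,\ln(1/E(x_l,y_l))}
$$
over all bounded sequences $(x_l,y_l)$ with $0<E(x_l,y_l)\to0$.
\end{definition}

If $T_\infty$ is averaged, then $\Lambda(T)=0$. Our constructions will produce operators of the following special form.

\begin{definition}[gradient step]
We call $T$ an $\alpha$-gradient step if $T=\Id-2\alpha\nabla f$, where $f:X\to\RR$ is convex and differentiable and $\nabla f$ is nonexpansive.
\end{definition}

\begin{remark}\label{r:prox}
By the Baillon-Haddad theorem \cite[Corollary 18.17]{BC}, $\nabla f$ is firmly nonexpansive, so $T$ is $\alpha$-averaged. If $\alpha\leqslant1/2$, then $T$ is a nonexpansive gradient of a convex function, hence a proximal operator $\mathrm P_g$ by Moreau's theorem \cite{Moreau}. If $\alpha<1/2$, then $g$ is Lipschitz smooth by \cite[Theorem 5.4]{SW}.
\end{remark}

\subsection{Averagedness in the flat case}

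\begin{proposition}\label{p:flat}
Let $C$ be flat and let $T$ be averaged with $\Fix T=C$. Then $k(T_\infty)\leqslant\kappa:=\max\{1/2,k(T)\}$.
\end{proposition}
\begin{proof}
By Fact~\ref{f:SW} we may assume $C=\{x\mid\scal xn\in I\}$. Put $L=\{n\}^\perp$ and take $c\in C$. For each $x$, the function $v\mapsto\|Tx-c-v\|^2-\|x-c-v\|^2$ is affine and nonpositive on $L$, hence constant there. Thus $x-Tx\perp L$.

For $v\in L$, the vector $T(x+v)-Tx$ therefore has $L$-component $v$. Its norm is at most $\|v\|$, so it equals $v$. Consequently $T(sn+v)=\varphi(s)n+v$, where the difference quotients of $\varphi:\RR\to\RR$ lie in $[1-2\kappa,1]$. This interval contains $0$ and is closed under multiplication. Hence every $T^N$ is $\kappa$-averaged, and so is $T_\infty$.
\end{proof}

\section{Dichotomy theorem}\label{s:dich}

\subsection{Auxiliary results}
We first locate a place on $\bd C$ where two orbits can land with almost no loss of distance. Let
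$$
B:=\{u\in X\mid\sigma_C(u)<+\infty\},\qquad Y:=\overline{B-B}.
$$
The convex cone $B$ contains every normal cone of $C$, and $Y$ is a closed subspace. Since $C$ is an intersection of halfspaces with normals in $B$, we have $C=(C\cap Y)+Y^\perp$.

\begin{definition}[frame]
A frame at $p\in C$ consists of unit vectors $n\in N_C(p)$ and $\tau\in Y$, and of vectors $v(r)\perp n$ defined for small $r>0$, such that
$$
v(r)=r\tau+o(r)\quad\text{and}\quad d_C(p+v(r))=O(r^2)\qquad(r\to0^+).
$$
\end{definition}

\begin{lemma}\label{l:frame}
Suppose that $C$ is not flat.
\begin{enumerate}
\item The points that have a frame are dense in $\bd C$.
\item For every frame, $\tau$ is a limit of unit vectors in $(B-B)\cap\{n\}^\perp$.
\item If $C$ is a polyhedron, there is a frame at a point $p$ with $N_C(p)-N_C(p)=Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $C$ is not flat, $\dim Y\geqslant2$ and $C\cap Y$ is not a singleton.

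(i): Let $0<\varepsilon<1$ and $p_0\in P_C(X\setminus C)$. Such points $p_0$ are dense in $\bd C$. The closed cone $N_C(p_0)\subset Y$ is neither $\{0\}$ nor $Y$. As the unit sphere of $Y$ is connected, it contains $n_0\in N_C(p_0)$ and $n_1\notin N_C(p_0)$ with $\|n_0-n_1\|<\varepsilon$. The segment $[p_0+n_0,p_0+n_1]$ misses $C$. On this segment $P_C$ is not constant, and its values lie in $p_0+Y$ and within $\varepsilon$ of $p_0$.

A nonconstant Lipschitz curve in a Hilbert space has a nonzero derivative at some interior point. So there is an affine parametrization $x(r)$ of the segment such that $c(r):=P_Cx(r)$ has a unit derivative $\tau\in Y$ at the interior point $r=0$. Put $p=c(0)$ and $n=(x(0)-p)/\|x(0)-p\|$. The variational inequalities for the two projections give
$$
0\leqslant\scal{x(0)-p}{p-c(r)}\leqslant\scal{x(0)-x(r)}{p-c(r)}=O(r^2).
$$
Hence $v(r):=c(r)-p-\scal{c(r)-p}{n}n$ completes a frame at $p$.

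(ii): We have $\tau\in Y\cap\{n\}^\perp$. Approximate $\tau$ from $B-B$, subtract the component along $n\in B$, and normalize.

(iii): Now $Y$ is finite-dimensional, and $C\cap Y$ is a polyhedron that contains no line and is not a point. It has a vertex $p$, whose normal cone spans $Y$, and an edge issuing from $p$ with unit direction $\tau$. Since $\dim Y\geqslant2$, this edge lies in a supporting hyperplane with outer unit normal $n\in Y$. Take $v(r)=r\tau$.
\end{proof}

Next we perturb the relaxed projection $q\Id+(1-q)P_C$. For the rest of this subsection, fix
\begin{equation}\label{e:q}
\max\{0,1-2\alpha\}<q<1\quad\text{and}\quad0<\varepsilon<1-q.
\end{equation}
Put $t_j:=q^j$. Define $\mu>0$ by $2\alpha\mu=(1-q)(1+\mu)$, and choose $\delta\in(0,1/2)$ so small that
\begin{equation}\label{e:omega}
\omega:=\frac{(1+\delta)^2}{1-2\delta}\quad\text{satisfies}\quad2\omega\leqslant q+q^{-1}\quad\text{and}\quad2\sqrt{\omega-1}\leqslant\varepsilon.
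\end{equation}

\begin{definition}[admissible quadruple]
A quadruple $(z,z',u,u')\in X^4$ is admissible at level $j$ if
\begin{gather}
\scal{z'-z}{u'-u}\geqslant0,\label{e:A1}\\
d_C(z),\,d_C(z')\leqslant(1+\delta)t_j,\qquad\|u\|,\,\|u'\|\leqslant(1+\delta)\mu t_j,\label{e:A2}\\
\min_{a\in\{u,u'\}}\big(\scal az-\sigma_C(a)\big)\geqslant(1-\delta)\mu t_j^2,\qquad\scal{u}{z'-z}\geqslant-\delta\mu t_j^2.\label{e:A3}
\end{gather}
An operator $T$ follows the quadruple if $T(z+u)=z+(1-2\alpha)u$ and $T(z'+u')=z'+(1-2\alpha)u'$.
\end{definition}

The point of the next lemma is that different levels need no compatibility condition.

\begin{lemma}[interpolation]\label{l:interp}
Let $J$ be a set of nonnegative integers, and for each $j\in J$ let $(z_j,z_j',u_j,u_j')$ be admissible at level $j$. Then some $\alpha$-gradient step $T$ follows all these quadruples and satisfies
\begin{equation}\label{e:close}
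(\forall x\in X)\quad\|Tx-qx-(1-q)P_Cx\|\leqslant\varepsilon\,d_C(x).
\end{equation}
In particular, $d_C(Tx)\leqslant(q+\varepsilon)d_C(x)$ for all $x$, and $\Fix T=C$.
\end{lemma}
\begin{proof}
Put $g_0=\frac\mu2d_C^2$ and
$$
h_j(x):=\frac\mu2t_j^2+\max\{\scal{u_j}{x-z_j},\scal{u_j'}{x-z_j}\},\qquad g:=\max\Big\{\omega^{-1}g_0,\ \sup_{j\in J}h_j\Big\}.
$$
Since $\scal ax\leqslant\sigma_C(a)+\|a\|d_C(x)$, conditions \eqref{e:A2} and \eqref{e:A3} yield
\begin{equation}\label{e:hj}
h_j(x)\leqslant(1+\delta)\mu t_jd_C(x)-(\tfrac12-\delta)\mu t_j^2\leqslant\omega g_0(x).
\end{equation}
Thus $g$ is convex and continuous, and $\omega^{-1}g_0\leqslant g\leqslant\omega g_0$.

Let $z\in\{z_j,z_j'\}$. By \eqref{e:A3} and \eqref{e:A2},
$h_j(z)\geqslant(\frac12-\delta)\mu t_j^2\geqslant\omega^{-1}g_0(z)$. For $l\in J\setminus\{j\}$ we have $t_l/t_j+t_j/t_l\geqslant q+q^{-1}\geqslant2\omega$, so \eqref{e:hj} gives
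$$
h_l(z)\leqslant(\tfrac12-\delta)\mu\,(2\omega t_lt_j-t_l^2)\leqslant(\tfrac12-\delta)\mu t_j^2\leqslant h_j(z).
$$
Hence $g(z)=h_j(z)$. Clearly $u_j\in\partial h_j(z_j)$, and $u_j'\in\partial h_j(z_j')$ by \eqref{e:A1}. As $g\geqslant h_j$, these are subgradients of $g$. In other words, $\mathrm P_g(z_j+u_j)=z_j$ and $\mathrm P_g(z_j'+u_j')=z_j'$. Therefore $T:=\Id-2\alpha(\Id-\mathrm P_g)$ follows every quadruple. It is an $\alpha$-gradient step, because $\Id-\mathrm P_g$ is the gradient of the Moreau envelope of $g$.

Finally, let $a=\mathrm P_gx$ and $b=\mathrm P_{g_0}x$. Comparison with $P_Cx$ shows that $g(a),g_0(b)\leqslant d_C(x)^2/2$. Adding the strong convexity inequalities of the two proximal problems, we get
$$
\|a-b\|^2\leqslant(g-g_0)(b)+(g_0-g)(a)\leqslant(\omega-1)\big(g_0(b)+g(a)\big)\leqslant(\omega-1)d_C(x)^2.
$$
By the choice of $\mu$, we have $\Id-2\alpha(\Id-\mathrm P_{g_0})=q\Id+(1-q)P_C$. Now \eqref{e:close} follows from \eqref{e:omega}.
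\end{proof}

We now build two orbits whose difference turns for $N$ steps and then stays fixed until both are very close to $C$. Given a frame at $p$ and a unit vector $e\in(B-B)\cap\{n\}^\perp$, identify the plane $\Pi:=\operatorname{span}\{e,n\}\subset B-B$ with $\CC$ by $e\leftrightarrow1$ and $n\leftrightarrow\ii$. Let $M_w:X\to X$ act as multiplication by $w\in\CC$ on $\Pi$ and as the identity on $\Pi^\perp$. Put $\nu=1$ if $\Pi\subset N_C(p)-N_C(p)$, and $\nu=2$ otherwise.

\begin{lemma}[turning two orbits]\label{l:block}
Fix a frame at $p$, a vector $e$ as above, and $\theta\in(0,1)$. There are $c,K>0$ with the following property. Let $m\geqslant0$ and $N\geqslant1$ be integers, let $w\in D_\alpha$ with $|w|^N\geqslant\theta$, and let
$$
0<r\leqslant c\,q^{\nu(m+N)}/N.
$$
Then there are an integer $m'>m$, admissible quadruples at the levels $m,\dots,m'-1$, and points $x,y$ within $Kq^m$ of $p$, such that every averaged $T$ with $\Fix T=C$ that follows these quadruples satisfies
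\begin{equation}\label{e:block}
y-x=M_w^{-N}v(r),\qquad Ty-Tx=M_w(y-x),\qquad\|T_\infty y-T_\infty x-v(r)\|\leqslant Kr^2.
\end{equation}
\end{lemma}
\begin{proof}
After a translation, $p=0$, so that $\sigma_C(n)=0$. The implied constants below do not depend on $m,N,w,r$, nor on $c$ once it is small. Fix $K_0>0$ with $d_C(v(r))\leqslant K_0r^2$ for small $r$.

Put $v_l=M_w^{l-N}v(r)$ for $0\leqslant l\leqslant N$, and $v_l=v(r)$ for $l>N$. Then $\|v_l\|\leqslant\|v(r)\|/\theta=O(r)$ and $v_l-v_{l+1}\in\Pi$. Each of $\pm e,\pm n$ is a difference of two elements of $B$. Taking nonnegative combinations and using the sublinearity of $\sigma_C$, we can write
$$
\frac{v_l-v_{l+1}}{2\alpha}=b_l-a_l,\quad\text{where }a_l,b_l\in B\text{ and }\|a_l\|,\|b_l\|,\sigma_C(a_l),\sigma_C(b_l)=O(r).
$$
If $\nu=1$, we choose $a_l,b_l\in N_C(0)$, so that $\sigma_C(a_l)=\sigma_C(b_l)=0$. For $l\geqslant N$ we take $a_l=b_l=0$. For $j=m+l$ define
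\begin{align*}
u_j&=\mu t_jn+a_l,& x_j&=(1+\mu)t_jn+2\alpha\sum_{s\geqslant l}a_s,& z_j&=x_j-u_j,\\
u_j'&=\mu t_jn+b_l,& y_j&=x_j+v_l,& z_j'&=y_j-u_j'.
\end{align*}
The choice of $\mu$ gives
\begin{equation}\label{e:orbit}
x_{j+1}=x_j-2\alpha u_j,\qquad y_{j+1}=y_j-2\alpha u_j'.
\end{equation}
Let $m'$ be the least integer with $m'\geqslant m+N$ and $\delta t_{m'}<K_0r^2$. We check admissibility in two cases.

Case 1: $m\leqslant j<m+N$. With $\xi=(1-w)/(2\alpha)$ we have $u_j'-u_j=\xi P_\Pi v_l$. Since $w\in D_\alpha$,
$$
\scal{z_j'-z_j}{u_j'-u_j}=(\re\xi-|\xi|^2)\|P_\Pi v_l\|^2\geqslant0.
$$
Since $Nr\leqslant ct_j$, the points $z_j,z_j'$ equal $t_jn+O(ct_j)$, and $u_j,u_j'$ equal $\mu t_jn+O(ct_j)$. Moreover, $\sigma_C(u_j)$ and $\sigma_C(u_j')$ vanish if $\nu=1$, and are $O(r)=O(ct_j^2)$ if $\nu=2$. So \eqref{e:A2} and \eqref{e:A3} hold when $c$ is small enough.

Case 2: $m+N\leqslant j<m'$. Here $z_j=t_jn$, $z_j'=t_jn+v(r)$ and $u_j=u_j'=\mu t_jn$. We have $d_C(z_j')\leqslant t_j+K_0r^2\leqslant(1+\delta)t_j$. The other conditions follow from $v(r)\perp n$ and $\sigma_C(n)=0$.

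Take $x=x_m$ and $y=y_m$, which are $O(q^m)$. If $T$ follows the quadruples, then by \eqref{e:orbit} it maps $x_j$ to $x_{j+1}$ and $y_j$ to $y_{j+1}$ for $m\leqslant j<m'$. This gives the two identities in \eqref{e:block}. Finally, $x_{m'}=O(r^2)$ and $y_{m'}=x_{m'}+v(r)$ are both within $O(r^2)$ of $C$. Lemma~\ref{l:basic}(i) gives the estimate in \eqref{e:block}.
\end{proof}

\subsection{Characterization of flat sets}

\begin{theorem}[wild limiting operators]\label{t:wild}
Suppose that $C$ is not flat. Let $\alpha\in(0,1)$, let $q,\varepsilon$ satisfy \eqref{e:q}, and let $S\subset\bd C$ be separable. Then there is an $\alpha$-gradient step $T$ such that:
\begin{enumerate}
\item $\Fix T=C$, $k(T)=\alpha$, and \eqref{e:close} holds.
\item $T_\infty$ is wild at every point of $S$.
\item $\Lambda(T)\geqslant\rho/(2\ln(1/q))$. If $C$ is a polyhedron, then $\Lambda(T)\geqslant\rho/\ln(1/q)$.
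\end{enumerate}
\end{theorem}
\begin{proof}
We list countably many tasks and treat them one after another. Each task uses Lemma~\ref{l:block} once, with $m$ larger than all levels used before. At the end, Lemma~\ref{l:interp} provides one operator $T$ that follows all the quadruples. Since \eqref{e:block} holds for every such $T$, later choices do not affect earlier tasks.

\emph{Tasks of the first kind.} Let $p_0$ range over a countable dense subset of $S$, let $\zeta$ range over a countable dense subset of the open upper half disc, and let $l\geqslant1$ be an integer. We want $x\neq y$ within $1/l$ of $p_0$ such that $|Z_{T_\infty}(x,y)-\zeta|<1/l$.

Choose a frame at a point $p$ with $\|p-p_0\|<1/(2l)$. Put $w=\exp(N^{-1}\log\zeta)$. Since $\re\log\zeta<0$, we can fix $N$ so large that $w\in D_\alpha$. For every choice of $e$ we have $M_w^{-N}=M_\zeta^{-1}$, $Z(M_\zeta^{-1}e,e)=\zeta$ and $\|M_\zeta^{-1}\|=1/|\zeta|$. By Lemma~\ref{l:frame}(ii), we may therefore take $e$ so close to $\tau$ that
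$$
|Z(M_\zeta^{-1}\tau,\tau)-\zeta|<1/l.
$$
Apply Lemma~\ref{l:block} with $\theta=|\zeta|$ and with $m$ so large that $Kq^m<1/(2l)$. As $r\to0^+$, \eqref{e:block} gives
$$
(y-x)/r\to M_\zeta^{-1}\tau,\qquad(T_\infty y-T_\infty x)/r\to\tau,
$$
uniformly in $T$. A small $r$ completes the task. Together, these tasks give (ii).

\emph{Tasks of the second kind.} For all of these we use $\theta=1/2$, one frame, and one $e$ with $\scal\tau e>0$. If $C$ is a polyhedron, we take the frame of Lemma~\ref{l:frame}(iii), so that $\nu=1$. Given an integer $l\geqslant1$, fix an available $m$, put $\varphi=1/l$, and for large $N$ let
$$
w=1-\alpha+\alpha\exp\Big(\frac{\ii\varphi}{\alpha N}\Big),\qquad r=\frac{c\,q^{\nu(m+N)}}{N}.
$$
Then $w\in\bd D_\alpha$ and $|w|^2=1-\varphi^2/(\rho N^2)+O(N^{-4})$. As $N\to\infty$, we have $w^N\to\exp(\ii\varphi)$, $Nr\to0$ and $s:=\scal{v(r)}{e}\sim r\scal\tau e$. Since $P_\Pi v(r)=se$, \eqref{e:block} gives, uniformly in $T$,
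\begin{align*}
E&:=E_{T_\infty}(x,y)=s\,|w^{-N}-1|+O(r^2)\sim2s\sin(\varphi/2),\\
\Delta&:=\Delta_{T_\infty}(x,y)=s^2(|w|^{-2N}-1)+O(r^3)\sim\frac{s^2\varphi^2}{\rho N}.
\end{align*}
Also $\ln(1/E)\sim\nu N\ln(1/q)$. Hence
$$
\frac{E^2}{\Delta\ln(1/E)}\to\frac{\rho}{\nu\ln(1/q)}\Big(\frac{2\sin(\varphi/2)}{\varphi}\Big)^2.
$$
Choose $N$ so that $0<E<1/l$ and the quotient is within $1/l$ of this limit. All the points $x,y$ obtained in this way lie within $K$ of $p$. Letting $l\to\infty$ proves (iii).

For a task of the second kind we have $|1-w|^2=\rho(1-|w|^2)>0$. The middle identity in \eqref{e:block} then gives $E_T(x,y)^2=\rho\Delta_T(x,y)>0$, so $k(T)=\alpha$. The rest of (i) is part of Lemma~\ref{l:interp}.
\end{proof}

\begin{theorem}[characterization of flat sets]\label{t:dich}
The following statements about $C$ are equivalent:
\begin{enumerate}
\item $C$ is flat.
\item Every averaged $T$ with $\Fix T=C$ satisfies $k(T_\infty)\leqslant\max\{1/2,k(T)\}$.
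\item Every averaged $T$ with $\Fix T=C$ has an averaged limiting operator.
\item Every firmly nonexpansive $T$ with $\Fix T=C$ satisfies $T_\infty=P_C$.
\item For every Lipschitz smooth convex $g$ with $\operatorname{argmin}g=C$, the operator $(\mathrm P_g)_\infty$ is averaged or monotone.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) is Proposition~\ref{p:flat}, and (ii)$\Rightarrow$(iv) follows from Fact~\ref{f:SW}. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(v) and (iv)$\Rightarrow$(v) are immediate. If (i) fails, then Theorem~\ref{t:wild} with $\alpha<1/2$ and $S\neq\varnothing$, together with Remark~\ref{r:prox}, shows that (v) fails.
\end{proof}

\subsection{Generic limiting operators}
Let $\mathcal A_\alpha(C)$ be the set of $\alpha$-averaged operators $T$ with $C\subset\Fix T$, and let $\mathcal G_\alpha(C)$ consist of the $\alpha$-gradient steps among them. We give both sets the topology of uniform convergence on bounded sets. They are closed in the space of nonexpansive operators, and hence completely metrizable.

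\begin{theorem}[generic wildness]\label{t:generic}
Suppose that $C$ is not flat, and let $S\subset\bd C$ be separable. In each of $\mathcal A_\alpha(C)$ and $\mathcal G_\alpha(C)$ there is a dense $G_\delta$ set of operators $T$ such that $\Fix T=C$ and $T_\infty$ is wild at every point of $S$. If $X$ is separable, one may take $S=\bd C$.
\end{theorem}
\begin{proof}
Work in either space, and let $(p_0,\zeta,l)$ range over the tasks of the first kind above. Let $\mathcal U(p_0,\zeta,l)$ be the set of $T$ for which there are $N$ and $x\neq y$ within $1/l$ of $p_0$ such that
$$
|Z_{T^N}(x,y)-\zeta|+\frac{2d_C(T^Nx)+2d_C(T^Ny)}{\|x-y\|}<\frac1l.
$$
Let $\mathcal V_l$ be the set of $T$ such that $\inf\{\|x-Tx\|\mid\|x\|\leqslant l,\ d_C(x)\geqslant1/l\}>0$. These countably many sets are open. If $T$ belongs to all of them, then $\Fix T=C$. Moreover, $T_\infty$ is wild on $S$, by Lemma~\ref{l:basic}(i) and the inequality $|Z(a,b)-Z(a,b')|\leqslant\|b-b'\|/\|a\|$. It remains to show that the intersection is dense.

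Write a given member of the space as $T=\Id-2\alpha A$, where $A$ is firmly nonexpansive and vanishes on $C$. For $\eta\in(0,1)$ put
$$
A_\eta:=(A^{-1}+\eta\,\partial\|\cdot\|)^{-1}.
$$
The sum is maximally monotone, because $\partial\|\cdot\|$ has full domain, and it is $1$-strongly monotone. So $A_\eta:X\to X$ is firmly nonexpansive. If $A=\nabla h$ with $h$ convex, then $A_\eta=\nabla(h^*+\eta\|\cdot\|)^*$. We have $u=A_\eta x$ if and only if $u=A(x-\eta a)$ for some $a\in\partial\|\cdot\|(u)$. Hence $\|A_\eta x-Ax\|\leqslant\eta$, and $A_\eta$ vanishes on $C_\eta:=\{d_C\leqslant\eta\}$.

Apply Theorem~\ref{t:wild} with $\eta\alpha$ in place of $\alpha$, and any permissible $q,\varepsilon$, to get $T^\#=\Id-2\eta\alpha\nabla f$. Then
$$
T':=\Id-2\alpha\big((1-\eta)A_\eta+\eta\nabla f\big)
$$
belongs to our space, and $\|T'x-Tx\|\leqslant2\eta(1+2d_C(x))$. It agrees with $T^\#$ on the $T^\#$-invariant set $C_\eta$. As the orbits of $T^\#$ converge strongly and $T^\#_\infty$ is wild on $S$, we get $T'\in\mathcal U(p_0,\zeta,l)$ for all $(p_0,\zeta,l)$. By the monotonicity of $A_\eta$ and \eqref{e:close},
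$$
\scal{x-T'x}{x-P_Cx}\geqslant\scal{x-T^\#x}{x-P_Cx}\geqslant(1-q-\varepsilon)d_C(x)^2,
$$
so $T'\in\mathcal V_l$ for all $l$. Let $\eta\to0^+$.
\end{proof}

\section{Linear convergence and the logarithmic value}\label{s:log}
The operators of Theorem~\ref{t:wild} converge linearly. We show that their limiting operators violate \eqref{e:av} by the largest order that linear convergence allows.

\begin{theorem}[averagedness up to a logarithm]\label{t:log}
Let $q\in(0,1)$, and let $\mathcal L$ be the set of $\alpha$-averaged operators $T$ with $\Fix T=C$ and $d_C(Tx)\leqslant q\,d_C(x)$ for all $x$.
\begin{enumerate}
\item Let $T\in\mathcal L$, $\eta\in(0,1)$ and $x,y\in X$. If $E:=E_{T_\infty}(x,y)>0$, then
$$
E^2\leqslant\frac{\rho}{(1-\eta)^2}\left\lceil\frac{1}{\ln(1/q)}\ln\frac{2d_C(x)+2d_C(y)}{\eta E}\right\rceil\Delta_{T_\infty}(x,y).
$$
\item If $C$ is not flat and $q>1-2\alpha$, then
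$$
\frac12\cdot\frac{\alpha}{(1-\alpha)\ln(1/q)}\leqslant\sup_{T\in\mathcal L}\Lambda(T)\leqslant\frac{\alpha}{(1-\alpha)\ln(1/q)}.
$$
If, in addition, $C$ is a polyhedron, the upper bound is an equality. Both assertions remain true when the supremum is restricted to $\alpha$-gradient steps.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Put $M=2d_C(x)+2d_C(y)$. For every integer $N\geqslant0$, Lemma~\ref{l:basic} gives
$$
E\leqslant\sqrt{\rho N\Delta_{T_\infty}(x,y)}+q^NM.
$$
In particular $E\leqslant M$. Take the least $N$ with $q^NM\leqslant\eta E$.

(ii): By (i), $\Lambda(T)\leqslant\rho/((1-\eta)^2\ln(1/q))$ for every $\eta\in(0,1)$. For the lower bounds, apply Theorem~\ref{t:wild} with $q-\varepsilon$ in place of $q$. The resulting operator belongs to $\mathcal L$. Let $\varepsilon\to0^+$.
\end{proof}

\section{Prescribing both moduli}\label{s:pairs}
If $T$ is averaged and $\Fix T\neq\varnothing,X$, then $(k(T),k(T_\infty))\in(0,1)\times[1/2,1]$. Except on the real line, there is no other restriction. The proof changes a derivative along a finite orbit without moving the orbit, in the manner of Franks' lemma \cite{Franks}.

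\begin{theorem}[independence of the two moduli]\label{t:pairs}
Let $\dim X\geqslant2$, $\alpha\in(0,1)$ and $\beta\in[1/2,1]$. Then some $\alpha$-gradient step $T$ with $\Fix T\neq\varnothing,X$ satisfies $k(T)=\alpha$ and $k(T_\infty)=\beta$.
\end{theorem}
\begin{proof}
Theorem~\ref{t:wild} covers $\beta=1$, so let $\beta<1$. Replacing $T$ by $T\oplus\Id$ changes neither modulus. We may therefore take $X=\RR^2=\CC$. Let $C$ be the closed unit disc, $\Omega=X\setminus C$ and $e=1$.

Step 1: a radial operator. Choose $\psi\in C^1[1,\infty)$ such that $\psi(r)=\alpha(r-1)$ outside $[2,3]$, $0<\psi(r)<r-1$ for $r>1$, $\psi'\geqslant0$ and $\max\psi'=2\alpha$. A small oscillation in $[2,3]$ achieves this. Let $f_0=0$ on $C$ and $f_0(x)=\int_1^{\|x\|}\psi$ on $\Omega$. At radius $r>1$ the Hessian of $f_0$ has eigenvalues $\psi'(r)$ and $\psi(r)/r$. They lie in $[0,2\alpha]$, and in $(0,2\alpha)$ if $r<2$. The operator $T_0=\Id-\nabla f_0$ has limiting operator $P_C$, and $x_j=(1+(1-\alpha)^j/2)\,\ii$ is one of its orbits.

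Step 2: new derivatives along this orbit. Let $w=1-\alpha+\alpha\exp(\ii\pi/(\alpha N))$ with $N$ large, and let $\xi=(1-w)/(2\alpha)$. Let $Q_j$ be the orthogonal projection onto $\RR\,\xi w^j$. Since $\re\xi=|\xi|^2$, we have $(\Id-2\alpha Q_j)w^j=w^{j+1}$. As $N\to\infty$, $w^N\to-1$ and $\|x_N\|\to1$. Fixing a large $N$ and perturbing the matrices $2\alpha Q_j$ slightly, we obtain symmetric matrices $H_j$ with eigenvalues in $(0,2\alpha)$ such that
\begin{equation}\label{e:reverse}
\scal{(\Id-H_{N-1})\cdots(\Id-H_0)e}{e}<(1-2\beta)\|x_N\|.
\end{equation}
Let $\chi:\RR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $\eta>0$, $j<N$ and $t\in[0,1]$ put
$$
h_j(x)=\tfrac12\chi(\eta\ln\|x-x_j\|)\,\scal{(H_j-\nabla^2f_0(x_j))(x-x_j)}{x-x_j},\qquad f_t=f_0+t\sum_{j<N}h_j,
$$
with $h_j(x_j)=0$, and let $T_t=\Id-\nabla f_t$. As $\eta\to0^+$, the support of $h_j$ shrinks to $x_j$, and we have, uniformly in $x$,
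$$
\nabla h_j(x)\to0,\qquad\nabla^2h_j(x)=\chi(\eta\ln\|x-x_j\|)\,(H_j-\nabla^2f_0(x_j))+O(\eta).
$$
Fix $r_0\in(\|x_N\|,\|x_{N-1}\|)$. For small $\eta$, the supports are disjoint and lie in $\{r_0<\|x\|<2\}$. On the $j$-th support, $\nabla^2f_t$ is close to a convex combination of $H_j$ and $\nabla^2f_0(x_j)$. We may thus fix $\eta$ so that, for all $t$ and all $x\in\Omega$, the eigenvalues of $\nabla^2f_t(x)$ lie in $[0,2\alpha]$ and $1<\|T_tx\|<\|x\|$.

Each $T_t$ is then an $\alpha$-gradient step with $\Fix T_t=C$. The eigenvalue $2\alpha$ is attained, so $k(T_t)=\alpha$. Moreover, $T_1x_j=x_{j+1}$ and $DT_1(x_j)=\Id-H_j$ for $j<N$.

Step 3: continuity of the modulus. Let $R_t=(T_t)_\infty$. Then $R_t=P_C$ on $\{\|x\|<r_0\}$. Orbits starting in a bounded set enter this disc within a bounded number $m$ of steps, uniformly in $t$, and $R_t=P_CT_t^m$ on that set. Hence $DR_t(x)$ is continuous on $[0,1]\times\Omega$. It has norm less than $1$, since $\|DP_C(z)\|=1/\|z\|$ on $\Omega$. For $\|x\|\geqslant3$ we have $\|DT_t(x)\|\leqslant1-2\alpha/3$ and $\|T_tx\|\geqslant(1-\alpha)\|x\|$. Thus $DR_t(x)\to0$ as $\|x\|\to\infty$, uniformly in $t$.

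The function $k$ is convex on the nonexpansive matrices \cite[Fact 2.6]{SW}, so it is continuous on those of norm less than $1$. Consequently $k(DR_t(x))$ is continuous on $[0,1]\times\Omega$. It equals $1/2$ for $1<\|x\|<r_0$, and tends to $k(0)=1/2$ at infinity, uniformly in $t$. Therefore
$$
\kappa(t):=\sup_{x\in\Omega}k(DR_t(x))
$$
is continuous. The Lipschitz condition in \eqref{e:av} can be tested on derivatives off the unit circle, and $R_t=\Id$ on $C$. So $\kappa(t)=k(R_t)$.

Now $\kappa(0)=1/2$. Since $DP_C(x_N)=P_{\RR e}/\|x_N\|$, inequality \eqref{e:reverse} says that $\scal{DR_1(x_0)e}{e}<1-2\beta$, whence $\kappa(1)>\beta$. The intermediate value theorem gives $t$ with $k(R_t)=\beta$.
\end{proof}

\begin{remark}
Two refinements remain open. We do not know whether the values $\beta\in(1/2,1)$ can all be obtained for every prescribed set $C$ that is not flat. Nor do we know whether the factor $1/2$ in Theorem~\ref{t:log}(ii) can be removed for all such $C$.
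\end{remark}

\section{Piecewise affine operators}\label{s:pa}
In this section $X$ is finite-dimensional. An operator is piecewise affine if $X$ is a finite union of polyhedra on each of which it is affine. The next lemma belongs to the circle of estimates for unrestricted products of projections studied by Kirchheim, Kopeck\'a and M\"uller \cite{KKM} and by G\"unt\"urk and Thao \cite{GT}. Induction on the number of subspaces is a standard method in that subject.

\begin{lemma}\label{l:finite}
Let $\mathcal V$ be a finite family of subspaces of $X$ and let $\theta\in(0,1)$. There is $K>0$ with the following property. Suppose that $v_0,\dots,v_N\in X$ and that for each $j<N$ some $V_j\in\mathcal V$ satisfies
\begin{equation}\label{e:step}
v_j-v_{j+1}\perp V_j\quad\text{and}\quad d_{V_j}(v_{j+1})\leqslant\theta\,d_{V_j}(v_j).
\end{equation}
Then $\|v_0-v_N\|^2\leqslant K(\|v_0\|^2-\|v_N\|^2)$.
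\end{lemma}
\begin{proof}
We use induction on the size of $\mathcal V$, the empty family being trivial. Let $K'$ work for all proper subfamilies, and put $\Delta=\|v_0\|^2-\|v_N\|^2$. By \eqref{e:step}, the norms $\|v_j\|$ do not increase, and
$$
(1-\theta^2)\,d_{V_j}(v_j)^2\leqslant\|v_j\|^2-\|v_{j+1}\|^2\leqslant\Delta.
$$
We may assume that every $V\in\mathcal V$ occurs. If $j$ is the first index with $V_j=V$, then the earlier steps use a proper subfamily, so $\|v_0-v_j\|^2\leqslant K'\Delta$. Hence
$$
(\forall V\in\mathcal V)\quad d_V(v_0)\leqslant\big(\sqrt{K'}+(1-\theta^2)^{-1/2}\big)\sqrt\Delta.
$$
Let $F=\bigcap\mathcal V$. Since $\max_{V}d_V$ is a norm on the finite-dimensional space $F^\perp$, we have $d_F\leqslant K''\max_Vd_V$ for a constant $K''$. Finally, $P_Fv_N=P_Fv_0$ and $\|v_N\|\leqslant\|v_0\|$, so $\|v_0-v_N\|\leqslant2d_F(v_0)$.
\end{proof}

\begin{theorem}[uniformly averaged powers]\label{t:pa}
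Let $T=T_m\cdots T_1$, where each $T_i:X\to X$ is of one of the following types:
\begin{enumerate}
\item averaged and piecewise affine;
\item $x\mapsto x-\gamma(A^*\nabla h(Ax)+b)$, where $A$ is a linear map into a Euclidean space, $b\in X$, $h$ is strongly convex and $L$-smooth, and $0<\gamma L\|A\|^2<2$.
\end{enumerate}
Then $\sup_Nk(T^N)<1$. If $\Fix T\neq\varnothing$, then $T_\infty$ is averaged.
\end{theorem}
\begin{proof}
Say that a map splits along a subspace $V$ if it has the form $x\mapsto P_Vx+G(P_{V^\perp}x)+a$, where $G$ is a Banach contraction of $V^\perp$. A map of type (ii) splits along $\ker A$, because $h\circ A$ is strongly convex on $(\ker A)^\perp$. For type (i), the pieces with nonempty interior already cover $X$, and the linear part $M$ on such a piece is averaged. The subspace $V=\Fix M=\Fix M^*$ reduces $M$. By \eqref{e:av} and compactness, $\|M|_{V^\perp}\|<1$. So each affine piece splits as well. We obtain a finite family $\mathcal V$ of subspaces and a common contraction constant $\theta\in(0,1)$.

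Let $c:[0,1]\to X$ be Lipschitz. For almost every $t$, both $c$ and $T_i\circ c$ are differentiable at $t$, and $t$ is a non-isolated point of the preimage under $c$ of one of the pieces of $T_i$. (For type (ii) the only piece is $X$.) Taking difference quotients within this preimage, we see that the pair $c'(t)$, $(T_i\circ c)'(t)$ satisfies \eqref{e:step} for some $V\in\mathcal V$.

Apply this to $c(t)=x+t(y-x)$ and its successive images under the $mN$ factors of $T^N$. Let $K$ be given by Lemma~\ref{l:finite} and put $\kappa=K/(1+K)<1$. The conclusion of that lemma can be rewritten as
$$
\|(T^N\circ c)'(t)-(1-\kappa)(y-x)\|\leqslant\kappa\|y-x\|\quad\text{for almost every }t.
$$
Integrating and using \eqref{e:av}, we find that $T^N$ is $\kappa$-averaged for every $N$. This property passes to pointwise limits.
\end{proof}

\begin{example}
Proximal operators of convex piecewise linear-quadratic functions are piecewise affine \cite[Proposition 12.30]{RW}. So Theorem~\ref{t:pa} applies to the Douglas-Rachford operator of two such functions, to cyclic projections onto polyhedra, and to the proximal gradient method for the lasso. In particular, the operator of \cite[Example 3.19]{SW} satisfies $1/2<k(T_\infty)<1$.
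\end{example}

Our last example shows that ``piecewise affine'' cannot be replaced by ``semialgebraic'' in Theorem~\ref{t:pa}, and that the logarithmic bound fails without linear convergence.

\begin{example}
On $X=\CC$ define $Q(r\exp(\ii\theta))=r\exp(\ii\arctan(\sin\theta))$ and $T=(\Id+Q)/2$. Then $T$ is semialgebraic and firmly nonexpansive, $\Fix T=[0,+\infty)$, $k(T_\infty)=1$ and $\Lambda(T)=+\infty$.
\end{example}
\begin{proof}
For $x\neq0$, the vector $Qx$ has length $|x|$ and the direction of $|x|+\ii\operatorname{Im}x$. So $Q$ is semialgebraic and $\Fix Q=[0,+\infty)$. Since $Q$ preserves lengths and does not increase angles, it is nonexpansive by the law of cosines.

Put $a(\theta)=(\theta-\arctan(\sin\theta))/2$. This function is nondecreasing, $a(\theta)=O(\theta^3)$ as $\theta\to0$, and
$$
T(r\exp(\ii\theta))=r\cos a(\theta)\,\exp\big(\ii(\theta-a(\theta))\big).
$$
Let $x=\exp(\ii\theta)$ with $\theta>0$ small. The arguments $\theta_j$ of $T^jx$ decrease to $0$, and $\sum_ja(\theta_j)=\theta$. Hence
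$$
\Delta_{T_\infty}(x,0)=1-\prod_j\cos^2a(\theta_j)\leqslant\sum_ja(\theta_j)^2\leqslant\theta\,a(\theta)=O(\theta^4).
$$
Thus $T_\infty x=1+O(\theta^4)$ and $E_{T_\infty}(x,0)\sim\theta$. Letting $\theta\to0^+$ gives $\Lambda(T)=+\infty$, and therefore $k(T_\infty)=1$.
\end{proof}

\end{document}
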